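# Reward Identification with an Unknown Learning Objective in Finite-Horizon Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Inverse Reinforcement Learning (IRL) can identify rewards when the modeler does not know how rewards are turned into behavior. We consider finite, strongly connected domains with known dynamics, time-homogeneous rewards, and exactly observed finite-horizon trajectory distributions. Demonstrators share an unknown discount factor and an unknown smooth convex regularizer, which may vary with the state. Their rewards are all unknown and form a dense set. Under a spanning condition on the actions, we prove that the regularizer, the discount factor and every reward are identified, up to one common scale and additive constants, in exactly those domains that identify rewards for a known objective. For deterministic domains without duplicate actions, the criterion is aperiodicity. Under two rank conditions, identification extends to continuous planners with unrelated backup and choice rules, including Boltzmann rationality. For an analytic family of objectives with $\ell$ parameters, $\ell+1$ generic demonstrators suffice. In almost every domain with no more actions than states, one generic discounting demonstrator, observed at unboundedly many horizons, suffices among all analytic objectives.

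## 1. Introduction

Inverse Reinforcement Learning (IRL) explains observed behavior by a reward together with a model of how the demonstrator acts on that reward. The second ingredient is usually chosen for convenience. Machine learning uses entropy regularization or Boltzmann rationality, and econometrics uses Gumbel utility shocks. If the choice is wrong, the recovered reward is generally wrong too, however many demonstrations are collected.

Kim et al. (2021) motivate reward identification by two uses: interpreting real decision makers and predicting their behavior in new environments. They show that deterministic, strongly connected Maximum Entropy (MaxEnt) models identify the reward up to a constant, at long enough finite horizons, exactly when the domain graph is aperiodic. Their theorem takes the learning objective and the discount factor as given. For an animal or a customer, neither is available.

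There are good reasons to expect that this assumption is indispensable. A policy cannot be split uniquely into a reward and an arbitrary planner (Armstrong and Mindermann, 2018). In stationary dynamic discrete choice, every shock distribution and discount factor fit the data equally well (Magnac and Thesmar, 2002). More demonstrators do not seem to help, because each brings a new unknown reward.

In this work, we show that a finite horizon changes the answer. Each demonstrator's policy drifts as the deadline approaches, and the set of possible drifts is rigid enough to determine the objective. For a population with dense rewards and a common regularized objective, we give a necessary and sufficient condition for joint identification, assuming that the actions satisfy a spanning condition (Theorem 1). For MaxEnt demonstrators we characterize all strongly connected domains, stochastic or not (Corollary 1). Under rank conditions on the dynamics we treat planners that need not optimize any objective (Theorem 2). Finally, for analytic objectives and generic rewards, we reduce the population to finitely many demonstrators or to one (Theorems 3 and 4).

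## 2. Preliminaries

A *domain* $d=(\mathcal X,\mathcal A,P,P_0)$ has $n\ge2$ states, $m\ge2$ actions, a transition kernel and an initial distribution. It is known throughout. We write $P_x$ for the $m\times n$ matrix with rows $P(\cdot|x,a)$, and $(Pv)(x,\cdot)=P_xv$. Two actions are *duplicates* at $x$ if their rows in $P_x$ coincide. A reward is any $r\in\mathbb R^{\mathcal X\times\mathcal A}$, and $r\cong r'$ means that $r-r'$ is constant. Functions on $\mathcal X$ are also read as action-independent functions on $\mathcal X\times\mathcal A$.

Let $\Delta^\circ$ be the open simplex on $\mathcal A$. For $p\in(\Delta^\circ)^{\mathcal X}$, the matrix $P_p$ has rows $p_x^\top P_x$. We use the quotients
$$U=\mathbb R^{\mathcal X}/\mathbb R\mathbf 1,\qquad Y=\mathbb R^{\mathcal A}/\mathbb R\mathbf 1,$$
and write $[\,\cdot\,]$ for classes, taken state by state for state-action functions. The matrix $P_p$ acts on $U$, and $P_x$ induces a map $C_x:U\to Y$. Put $C=(C_x)_x$.

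The *domain graph* of Kim et al. (2021) is strongly connected, or aperiodic, exactly when $P_p$ is irreducible, or aperiodic. When both hold, there is a least time $T_0\le(n-1)^2+1$ from which on every state has positive probability under fully supported policies.

A *planner* $J=(\gamma,W,\sigma)$ consists of a discount factor $\gamma\in(0,1]$ and, for each state, two maps:

- a continuous *backup* $W_x:\mathbb R^{\mathcal A}\to\mathbb R$ with $W_x(0)=0$, $W_x(q+t\mathbf 1)=W_x(q)+t$, and $W_x(tq)/t\to\max_aq_a$ as $t\to\infty$;
- a *choice rule* $\sigma_x:\mathbb R^{\mathcal A}\to\Delta^\circ$ that induces a homeomorphism $Y\to\Delta^\circ$, with $\sigma_x(0)$ uniform.

Starting from $V_{-1}=0$, the planner computes
$$Q_k=r+\gamma PV_{k-1},\qquad V_k(x)=W_x(Q_k(x,\cdot)),\qquad \pi_k(x)=\sigma_x(Q_k(x,\cdot)).\tag{1}$$
With horizon $T$, it plays $\pi_{T-t}$ at times $t=0,\dots,T$. We denote the trajectory distribution by $\mathbb P_{r,J}$ and the *MDP model* by $\mathcal P[d,T,J]=\{\mathbb P_{r,J}:r\in\mathbb R^{\mathcal X\times\mathcal A}\}$.

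Our main examples maximize a *regular objective*
$$\mathbb E\sum_{t=0}^T\gamma^t\big(r(x_t,a_t)-\Omega_{x_t}(\pi_{T-t}(x_t))\big).$$
Each $\Omega_x:\Delta^\circ\to\mathbb R$ is $C^2$ with positive definite Hessian, has a gradient that diverges at the boundary, and attains its minimum $0$ at the uniform distribution. The corresponding planner has $W_x(q)=\max_p\,(p\cdot q-\Omega_x(p))$ and $\sigma_x=\nabla W_x$ (see Geist et al., 2019). It is *analytic* if every $\Omega_x$ is real-analytic.

MaxEnt is the case $\Omega_x(p)=\sum_ap_a\log(mp_a)$. As in Cao et al. (2021), we discount the entropy along with the reward. Other examples are log barriers, Tsallis entropies of index below one, and random utility models with sufficiently smooth positive shock densities (Hofbauer and Sandholm, 2002).

Placing the minimum at the uniform distribution is a normalization, since an affine term can always be moved between $\Omega_x$ and $r(x,\cdot)$. For a regularizer that treats all states and actions alike, it shifts rewards only by a constant. Without it, our conclusions concern differences between demonstrators' rewards.

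## 3. Identifiability

We first recall the case of a known planner. All proofs are in the Appendix.

**Definition 1. (Observability)** *Let $N_0=\mathbb R^{\mathcal X}$, and let $N_{j+1}$ consist of those $f$ for which $Pf$ is action-independent and lies in $N_j$. The domain is **observable** if some $N_j$ contains only constants. The least such $j$ is denoted $\nu$.*

The spaces $N_j$ decrease until they stabilize, so $\nu\le n-1$. For every $p$,
$$N_j/\mathbb R\mathbf 1=\{f\in U: CP_p^kf=0\text{ for }0\le k<j\}.\tag{2}$$
The next statement is a form of results of Kim et al. (2021), Cao et al. (2021) and Shehab et al. (2024).

**Proposition 1.** *Let $d$ be strongly connected and $J$ a planner. If $d$ is observable, then it is aperiodic, and for $T\ge T_0+\nu$ we have $\mathbb P_{r,J}=\mathbb P_{r',J}\iff r\cong r'$. Otherwise this equivalence fails for every $T$. A deterministic $d$ is observable if and only if it is aperiodic.*

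With an unknown planner, the unit of reward cannot be recovered. For $c>0$, let $cJ$ have the same discount factor, backups $cW_x(q/c)$ and choice rules $\sigma_x(q/c)$. For a regular objective this replaces $\Omega$ by $c\Omega$. The pairs $(r,J)$ and $(cr,cJ)$ behave identically under all dynamics, so the ambiguity does not affect predictions for new environments.

**Definition 2. (Joint Identifiability)** *The model $\mathcal P[d,T,J]$ is **jointly identifiable** within a class of planners if the following holds for every $J'$ in the class. If $\mathbb P_{r,J}\in\mathcal P[d,T,J']$ for a dense set of rewards $r$, then $J'=cJ$ for some $c>0$, and*
$$\mathbb P_{r,J}=\mathbb P_{r',J'}\ \Longrightarrow\ r'\cong cr .$$

In words, the modeler sees the behavior of each member of a diverse population and knows nobody's reward. An infinite independent sample from a full-support reward distribution is almost surely such a population. Since $c$ is common to all members, joint identifiability also makes the strengths of their preferences comparable.

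The finite horizon is essential. Every planner produces every stationary policy in $(\Delta^\circ)^{\mathcal X}$ from some reward (Lemma 1), so stationary behavior rules out no planner.

## 4. Joint Identifiability

### 4.1. Responsive Objectives

An approaching deadline changes choices only through continuation values. These must therefore be able to move the policy in enough directions.

**Definition 3.** *A regular objective is **responsive** on $d$ if, for all $x$ and $q\in\mathbb R^{\mathcal A}$, the vectors $\sigma_x(q+P_xv)$, $v\in\mathbb R^{\mathcal X}$, span $\mathbb R^{\mathcal A}$.*

**Proposition 2.** *MaxEnt is responsive on every domain without duplicate actions. Every regular objective is responsive if the rows of each $P_x$ are distinct extreme points of their convex hull.*

### 4.2. Conditions for Joint Identification

We now state the main result. Responsiveness is required only of the true objective.

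**Theorem 1. (Joint Identification Condition)** *Let $d$ be strongly connected, and let $J$ be a regular objective that is responsive on $d$. Within the class of all regular objectives:*

- *(Sufficiency) If $d$ is observable and $T\ge T_0+\nu+1$, then $\mathcal P[d,T,J]$ is jointly identifiable.*
- *(Necessity) If $\mathcal P[d,T,J]$ is jointly identifiable for some $T$, then $d$ is observable.*

Compared with Proposition 1, one further decision replaces all knowledge of the discount factor and of the $n$ functions $\Omega_x$.

The proof compares two objectives near each stationary policy $p$. If they generate the same behaviors, their value perturbations are related by a linear map $L(p)$. This map commutes with $P_p$, and its action as seen from state $x$ depends on $p_x$ alone. Changing the policy elsewhere moves the eigenvalues of $P_p$ without changing that local action. We show that only a constant multiple of the identity has both properties.

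**Corollary 1. (MaxEnt Demonstrators)** *Let $d$ be strongly connected and let $J$ be MaxEnt, with any discount factor. Then $\mathcal P[d,T,J]$ is jointly identifiable among regular objectives for some $T$ if and only if $d$ is observable and has no duplicate actions. In that case every $T\ge T_0+\nu+1$ suffices.*

**Corollary 2. (Deterministic Domains)** *Let $d$ be deterministic and strongly connected, with no duplicate actions, and let $J$ be any regular objective. Then $\mathcal P[d,T,J]$ is jointly identifiable among regular objectives for some $T$ if and only if $d$ is aperiodic.*

Thus, in the absence of duplicates, the criterion of Kim et al. identifies the learning objective as well as the reward.

### 4.3. Joint Identifiability Test

Corollary 1 and Eq. 2 give a polynomial-time test for MaxEnt demonstrators in strongly connected domains.

**Algorithm 1** `JointIdTest`$(d)$

1. If some $P_x$ has two equal rows, return False.
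2. Let $p$ be uniform, and stack the matrices $C,CP_p,\dots,CP_p^{n-2}$.
3. Return True if and only if the stacked matrix has rank $n-1$.

### 4.4. General Planners

Many behavioral models do not come from a regular objective. A Boltzmann-rational agent backs up values with $\max$ but chooses by softmax. An agent who anticipates her own softmax errors uses $W_x(q)=\sigma_x(q)\cdot q$. In richer domains, all such planners can be told apart.

**Theorem 2. (Identification of General Planners)** *Let $d$ be strongly connected, and suppose that for every state $x$,*
$$\operatorname{rank}P_x=m\qquad\text{and}\qquad\bigcap_{z\ne x}\ker C_z=\{0\}.\tag{3}$$
*Then for every planner $J$ and every $T\ge T_0+2$, the model $\mathcal P[d,T,J]$ is jointly identifiable within the class of all planners.*

The theorem uses only the last three decisions. It needs no differentiability, convexity or monotonicity, and no relation between $W$ and $\sigma$. Some premise such as $W_x(tq)/t\to\max_aq_a$ is unavoidable, because maximizing $r$ looks the same as minimizing $-r$.

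Condition (3) holds for almost every kernel when $m\le n$. It also holds in every *maze*. By this we mean a deterministic, strongly connected domain in which the actions at each state lead to distinct states, one of them the state itself.

## 5. Identification from Few Demonstrators

Finitely many demonstrators at a fixed horizon cannot, in general, determine an unrestricted regularizer (Appendix D). We give two positive results. The first restricts the objective to finitely many parameters.

**Theorem 3. (Finite Populations)** *Assume the hypotheses of the sufficiency part of Theorem 1, and let $J$ be analytic. Let $J_\theta$, for $\theta$ in an open subset of $\mathbb R^\ell$, be regular objectives with $\gamma_\theta$ and $\Omega^\theta_x(p)$ jointly analytic in $(\theta,p)$. For almost every $(r_1,\dots,r_{\ell+1})$ the following holds. If $\mathbb P_{r_i,J}=\mathbb P_{r_i',J_\theta}$ for all $i$, then $J_\theta=cJ$ and $r'_i\cong cr_i$ for a single $c>0$.*

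The second keeps the class infinite-dimensional and lets the horizon grow.

**Theorem 4. (One Demonstrator)** *Let $J$ be an analytic regular objective with $\gamma<1$. The statement below holds*

- *for almost every kernel $P$, provided $m\le n$;*
- *for every maze, provided $J$ is MaxEnt.*

*For almost every reward $r$, if $J'$ is any analytic regular objective and $\mathbb P_{r,J}=\mathbb P_{r',J'}$ for infinitely many horizons $T$, then $J'=cJ$ and $r'\cong cr$ for some $c>0$.*

Intuitively, the policy converges along $n-1$ geometric modes as the deadline recedes. When their rates satisfy no multiplicative relation, an analytic identity along this one sequence must hold on a whole neighborhood of the limiting value function. The sequence then plays the role of a population.

## 6. Related Work

The closest works are Kim et al. (2021), its stochastic extension by Cao et al. (2021), and the linear-algebraic characterizations of Shehab et al. (2024). Schlaginhaufen and Kamgarpour (2026) extend entropy-regularized identification to Borel spaces. All fix the regularizer. Jeon et al. (2021) solve IRL for a general but known regularizer, and Yao et al. (2024) study unknown discount factors for experts who share a reward. Skalse and Abate (2024) analyze the effects of a misspecified behavioral model. Shah et al. (2019) propose learning a planner shared across tasks, and study this experimentally. Theorem 2 gives conditions under which such a planner is determined with no known rewards. It is consistent with Armstrong and Mindermann (2018), whose planners need not have the recursive form (1).

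In econometrics, the basic negative results are due to Rust (1994) and Magnac and Thesmar (2002); see Rawat and Rust (2026) for a survey. With unknown shocks, Norets and Tang (2014) obtain set identification on finite state spaces. Point identification has been obtained from further structure, such as continuous choices (Blevins, 2014) or continuous states with parametric utility (Buchholz et al., 2021). With known shocks, finite-horizon variation identifies discount factors (Bajari et al., 2016) and beliefs (An et al., 2021). We use that variation to identify the choice model itself, with finite states and unrestricted rewards.

Several tools are borrowed. Lemma 1 is a version of the inversion of Hotz and Miller (1993). Moving eigenvalues by feedback at a single site is standard in decentralized control (Corfmat and Morse, 1976). The dimension count in Theorem 3 follows Sontag (2002), and the maze calculation in Theorem 4 is related to Friedland (1975).

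## 7. Discussion and future work

We have shown that, under the stated conditions on the domain and the population, the learning objective can be inferred together with the rewards. Consider the neuroscientist imagined by Kim et al., who builds a maze in which a mouse may stand still. By Theorem 2, a diverse colony with a common planner reveals how mice discount, evaluate and choose, as well as what each mouse wants.

Our results concern exact distributions and give no sample complexity. Theorem 4 in particular relies on analytic continuation and should not be read as a stable estimator. Two questions remain. At what rate can a regularizer be learned from finitely many trajectories per demonstrator? Can the second condition in (3) be weakened to observability?

## Appendix

### A. A Linear Form of the Bellman Recursion

For a planner $J$ and $p\in\Delta^\circ$, let $\alpha_x(p)$ be the unique $q$ with $\sigma_x(q)=p$ and $W_x(q)=0$. The map $\alpha_x$ is continuous and vanishes at the uniform distribution. We apply $\alpha$ to policies state by state. Primes refer to a second planner $J'$.

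**Lemma 1.** *Policies $\pi_0,\dots,\pi_K$ are generated by $(r,J)$ if and only if there are $s_0,\dots,s_K\in\mathbb R^{\mathcal X}$ with*
$$r=\alpha(\pi_0)+s_0,\qquad \alpha(\pi_{k+1})-\alpha(\pi_k)=\gamma Ps_k-s_{k+1}\quad(0\le k<K).\tag{4}$$
*In particular, $r=\alpha(p)$ generates $\pi_k=p$ for all $k$.*

*Proof.* Eq. 1 is equivalent to $\alpha(\pi_k)+V_k=r+\gamma PV_{k-1}$. Subtract consecutive equations and put $s_k=V_k-V_{k-1}$. Summation reverses this step. ∎

**Proof of Proposition 1.** By (4), $r$ and $r'$ generate the same $\pi_0,\dots,\pi_K$ exactly when $r'-r\in N_K$. If $d$ is not observable, one nonconstant function lies in every $N_K$, so identification fails at all horizons.

If $d$ is periodic, the indicators of its cyclic classes lie in every $N_K$. Hence an observable $d$ is aperiodic. For $T\ge T_0+K$, the trajectory distribution then determines $\pi_0,\dots,\pi_K$ at all states. Taking $K=\nu$ gives the equivalence.

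Finally, suppose $d$ is deterministic. A function in $N_j$ is constant on the states reachable in exactly $j$ steps from a given state. Under aperiodicity, these are all the states once $j$ is large. ∎

**Proof of Proposition 2.** For MaxEnt, $\sigma_x(q+P_xv)_a$ is proportional to $e^{q_a}e^{P(\cdot|x,a)\cdot v}$. Exponentials of distinct linear forms are linearly independent, which gives the first claim.

For the second, fix $a$ and choose $v$ so that $h=P_xv$ has its unique maximum at $a$. Put $p_t=\sigma_x(q+th)$. Optimality and $\Omega_x\ge0$ give $p_t\cdot(q+th)\ge u\cdot(q+th)-\Omega_x(u)$ for all $u\in\Delta^\circ$. Thus $p_t\cdot h\to h_a$ as $t\to\infty$, and $p_t$ tends to the vertex $a$. The span is closed, so it contains every vertex. ∎

For an observable domain, define the linear space
$$\mathcal L_\gamma=\big\{(\gamma Ps_k-s_{k+1})_{k=0}^{\nu}: s_0,\dots,s_{\nu+1}\in\mathbb R^{\mathcal X}\big\}.$$
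We say that $J'$ *explains* $J$ if, for every $r$, the policies of $(r,J)$ satisfy
$$\big(\alpha'(\pi_{k+1})-\alpha'(\pi_k)\big)_{k=0}^\nu\in\mathcal L_{\gamma'}.\tag{5}$$
If $T\ge T_0+\nu+1$, the hypothesis of Definition 2 gives (5) on a dense set of rewards. By continuity, $J'$ then explains $J$.

**Lemma 2.** *Let $d$ be observable. Let $(w_k)\in\mathcal L_\gamma$ satisfy $p_x\cdot w_k(x,\cdot)=0$ for all $k,x$. There is a unique $f\in U$ with $[w_k]=C(\gamma P_p)^kf$ for $0\le k\le\nu$. If $w_k=\lambda^kw$ with $w\ne0$, then $f\neq0$ and $\gamma P_pf=\lambda f$. The same holds after complexification.*

*Proof.* Write $w_k=\gamma Ps_k-s_{k+1}$. Averaging over actions with $p$ gives $s_{k+1}=\gamma P_ps_k$, so $f=\gamma[s_0]$ works. It is unique by (2).

A vector that is constant and orthogonal to $p_x$ is zero, so $w\neq0$ implies $Cf=[w]\ne0$. Moreover, $C(\gamma P_p)^k(\gamma P_p-\lambda)f=0$ for $k<\nu$. Apply (2) again. ∎

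For a regular objective, $u\mapsto\alpha_x(p)\cdot u$ is the tangent plane of $\Omega_x$ at $p$. Identify $Y$ with the zero-sum vectors, and let $H_x$ be the Hessian of $\Omega_x$. Then
$$\Omega_x(p)=p\cdot\alpha_x(p),\qquad p\cdot d\alpha_x(p)=0,\qquad[d\alpha_x(p)]=H_x(p).\tag{6}$$
For two regular objectives, put $D_x=H'_xH_x^{-1}$ and $D=\bigoplus_xD_x$. The map $D_x$ depends only on $p_x$, and does so continuously. It is self-adjoint for the inner product $H_x^{-1}$ and has positive eigenvalues. At a point $q$ with $\sigma_x(q)=p_x$, the derivative of $\alpha_x'\circ\sigma_x$ in direction $h$ is orthogonal to $p_x$ and has class $D_x[h]$.

### B. Proof of Theorem 1 and Its Corollaries

Necessity follows from Proposition 1 with $J'=J$. For sufficiency, let a regular $J'$ explain $J$. We prove that $J'=cJ$. The claim about rewards then follows by applying Proposition 1 to $r$ and $r'/c$. Responsiveness implies $C_x\ne0$ for all $x$.

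**Step 1: linearization.** Fix $p$ and $f\in\mathbb R^{\mathcal X}$, and run $J$ on the reward $\alpha(p)+\varepsilon f$. At $\varepsilon=0$ all policies equal $p$. Differentiating (1) there gives $\dot V_k=f+\gamma P_p\dot V_{k-1}$, and hence
$$[\dot Q_{k+1}-\dot Q_k]=\gamma C(\gamma P_p)^kf .$$
Differentiate (5), divide by $\gamma$, and apply Lemma 2. We obtain a linear map $L=L(p)$ on $U$ with
$$DC(\gamma P_p)^k=C(\gamma'P_p)^kL\qquad(0\le k\le\nu).$$
By (2), $L$ is injective. Comparing the equations for $k$ and $k+1$, for all $k<\nu$, and using (2) again, we get
$$C_xL=D_x(p_x)C_x,\qquad \gamma LP_p=\gamma'P_pL.\tag{7}$$

**Step 2: moving an eigenvalue.** Let $e_z\in U$ be the class of the indicator of $z$. Functionals on $U$ are zero-sum row vectors. Put
$$R_x=\{\delta^\top P_x:\delta\cdot\mathbf 1=0\}\neq\{0\}.$$
Draw an arrow $x\to z$ if some member of $R_x$ is nonzero at $z$. A set of states is *closed* if no arrow leaves it. A *sink* is a minimal nonempty closed set. Every sink has at least two states, since a nonzero zero-sum vector has at least two nonzero entries.

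For a functional $\mu$, define
$$F_{\mu,z}(\lambda;p)=\mu(\lambda-P_p)^{-1}e_z=\sum_{k\ge0}\lambda^{-k-1}(\mu P_p^k)(z).$$
Say that $\mu$ *sees* $z$ at $p$ if this rational function of $\lambda$ is nonzero. Let $Z(\mu)$ be the set of states that $\mu$ sees at some $p$. At every $p$, $\mu$ sees its own support.

Replacing $p_z$ by $p_z+t\delta$ adds $te_z\rho$ to $P_p$, where $\rho=\delta^\top P_z$. Therefore
$$\partial_t|_{t=0}\,F_{\mu,u}=F_{\mu,z}F_{\rho,u}.\tag{8}$$
If $z\in Z(\mu)$ and $z\to u$, choose $\rho$ with $\rho(u)\ne0$. Then (8) gives $u\in Z(\mu)$. So $Z(\mu)$ is closed.

For each $x$ and $S\subseteq\mathcal X$, fix a basis of $R_x(S)=\{\mu\in R_x:\operatorname{supp}\mu\subseteq S\}$. Let $\mathcal F$ be the finite union of these bases. Call $p$ *good* if every $\mu\in\mathcal F$ sees all of $Z(\mu)$ at $p$. The good policies form an open dense set, being the complement of finitely many proper algebraic subsets.

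*Claim. Let $p$ be good, let $u$ lie in a sink, and let finitely many functionals $\mu_i$ see $u$ at $p$. There is $\tilde p$, differing from $p$ only at $u$, such that $P_{\tilde p}$ has a nonzero complex eigenvalue on $U$ whose eigenspace is a line on which no $\mu_i$ vanishes.*

To prove it, take $\rho=\delta^\top P_u\in\mathcal F\cap R_u$. The closed set $Z(\rho)$ meets the sink, so it contains the sink. Thus $F_{\rho,u}(\cdot\,;p)$ is a nonzero rational function that vanishes at infinity. For each $t\ne0$, it takes the value $1/t$ at some $\lambda_t\in\mathbb C$, and distinct $t$ give distinct $\lambda_t$.

Choose a small $t$ for which $\lambda_t$ avoids $0$, the spectrum of $P_p$, and the zeros of each $F_{\mu_i,u}$. The equation $(P_p+te_u\rho)\xi=\lambda_t\xi$ is solved exactly by the multiples of $(\lambda_t-P_p)^{-1}e_u$. This proves the Claim.

In particular, some $P_{\tilde p}$ has positive spectral radius on $U$. By (7), $\gamma P_{\tilde p}$ and $\gamma'P_{\tilde p}$ are similar. Hence $\gamma'=\gamma$, and $L(p)$ commutes with $P_p$ for every $p$.

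**Step 3: $L$ is a constant scalar.** By (7), the map $\mu\mapsto\mu L$ preserves $R_x$. Its restriction to $R_x$ depends only on $p_x$. It is a quotient of $D_x^\top$, so it is diagonalizable with positive eigenvalues. Below, "eigenvector" refers to this map, and $p$ is good.

*(a) Eigenvectors $\mu\in R_x$ and $\mu'\in R_{x'}$ with different eigenvalues cannot both see, at $p$, a sink state $u\notin\{x,x'\}$.*

Otherwise apply the Claim. Both remain eigenvectors at $\tilde p$, with unchanged eigenvalues. Since $L(\tilde p)$ commutes with $P_{\tilde p}$, it acts on the resulting line by a scalar. Neither functional vanishes on that line, so both eigenvalues equal this scalar, a contradiction.

*(b) Every eigenspace in $R_x$ has a basis in $\mathcal F$.*

Suppose eigenvectors $\mu,\mu'\in R_x$ with different eigenvalues are both nonzero at some $z\ne x$. Take $\rho\in\mathcal F\cap R_z$. The set $Z(\rho)$ contains a sink, and so contains a sink state $u\ne x$. Perturb $p_z$ in the direction corresponding to $\rho$. By (8), both $\mu$ and $\mu'$ see $u$ for all small $t\neq0$. The policy stays good and $p_x$ is unchanged, which contradicts (a).

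Hence the supports of different eigenspaces meet only at $x$. Fix an eigenspace $E$, and let $S$ consist of $x$ and the support of $E$. For a member of $R_x(S)$, each component in another eigenspace must be supported in $\{x\}$. Being zero-sum, that component vanishes. So $E=R_x(S)$.

*(c) Only one eigenvalue occurs across all the spaces $R_x$.*

Let $\mu\in R_x$ and $\mu'\in R_{x'}$ be eigenvectors in $\mathcal F$ with different eigenvalues. If $Z(\mu)\cap Z(\mu')$ is nonempty, it contains a sink, which both see at $p$. By (a), this sink is $\{x,x'\}$. Then $\mu$ and $\mu'$ are zero-sum vectors supported on the same two states. They are proportional, which is impossible. So $Z(\mu)\cap Z(\mu')=\emptyset$.

For each eigenvalue $c$, let $X_c$ be the union of the sets $Z(\mu)$ over eigenvectors $\mu\in\mathcal F$ with that eigenvalue. These sets are nonempty and disjoint. For each eigenvector $\mu\in\mathcal F$, the vector $\mu P_p^k$ is zero-sum and supported in $Z(\mu)$. It therefore annihilates the indicator of every $X_c$. By (b) and observability, these vectors span the dual of $U$. Each indicator is thus constant, and $X_c=\mathcal X$. This proves (c).

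We have shown that $D_x(p_x)C_x=c(p)C_x$ for all $x$ at good policies. By continuity this holds at all policies. The number $c(p)$ is determined by $p_x$ alone, for each $x$. Since $n\ge2$, it is a constant $c>0$.

**Step 4: recovering the regularizer.** Put $h_x=(\alpha'_x-c\alpha_x)\circ\sigma_x$. By (6),
$$\sigma_x(q)^\top dh_x(q)=0\quad\text{for all }q.$$
The vector $dh_x(q)P_xv$ has class $(D_x-c)C_xv=0$. It is also orthogonal to $\sigma_x(q)$, so it vanishes. Thus $h_x(q+P_xv)=h_x(q)$ for all $q,v$, and differentiating in $q$ gives $dh_x(q+P_xv)=dh_x(q)$. Consequently,
$$\sigma_x(q+P_xv)^\top dh_x(q)=0\quad\text{for all }v.$$
Responsiveness gives $dh_x=0$. Since $h_x(0)=0$, we have $\alpha'=c\alpha$, and (6) gives $\Omega'=c\Omega$. ∎

**Proof of the corollaries.** Corollary 2 follows from Theorem 1 and Propositions 1 and 2. For Corollary 1, it remains to show that duplicate actions $b,b'$ at a state $x$ prevent joint identification.

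Let $J'$ agree with MaxEnt except that $\Omega'_x=\Omega_x+\psi$, where
$$\psi(p)=\frac{(p_b-p_{b'})^2}{p_b+p_{b'}} .$$
This function is smooth, convex and nonnegative. It vanishes at the uniform distribution and has bounded gradient. So $J'$ is regular, and it is not a multiple of $J$.

By homogeneity, $\alpha'_x-\alpha_x=\nabla\psi$ depends only on $p_b/p_{b'}$. Under MaxEnt this ratio equals $e^{r(x,b)-r(x,b')}$ for every $\pi_k$. The differences in (4) are therefore the same for $\alpha$ and $\alpha'$. By Lemma 1, $\mathcal P[d,T,J]\subseteq\mathcal P[d,T,J']$ for all $T$. ∎

### C. Proof of Theorem 2

By (3), $C$ is injective, so $\nu=1$, and each $C_x$ is onto. Let $J'$ explain $J$. By Lemma 1, each $r$ has a counterpart $r'$ that generates the same $\pi_0,\pi_1,\pi_2$ under $J'$. Let $g_x=(\sigma_x')^{-1}\circ\sigma_x$, a homeomorphism of $Y$ that fixes $0$.

Write $r(x,\cdot)=q_x+f(x)\mathbf 1$ with $W_x(q_x)=0$, so that $f=V_0$. The function $f$ and the classes $y_x=[q_x]$ can be chosen freely and independently. Decompose $r'$ in the same way using $W'$. Equality of $\pi_0$ and $\pi_1$ gives $y'_x=g_x(y_x)$ and
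$$g_x(y_x+\gamma C_xf)-g_x(y_x)=\gamma'C_xf'.\tag{9}$$

By (3), the equations at states other than $x$ determine $[f']$. So $[f']$ does not depend on $y_x$. This holds for each $x$, so $[f']$ depends only on $f$. Comparing (9) with its value at $y_x=0$ shows that $g_x$ is additive. Being continuous, it is linear. It follows that $[f']=L[f]$ for an invertible linear map $L$ with $\gamma g_xC_x=\gamma'C_xL$.

Equality of $\pi_2$ now gives $\gamma g_xC_xV_1=\gamma'C_xV'_1$ for all $x$, so $[V'_1]=L[V_1]$. Subtracting $[f']=L[f]$ yields, in $U$,
$$\sum_xW'_x(q'_x+\gamma'P_xf')\,e_x=\sum_xW_x(q_x+\gamma P_xf)\,Le_x .\tag{10}$$
By adding a constant to $r'$, we may take $f'$ itself to depend only on $f$.

For each $x$, there is an $f$ for which $W_x(q_x+\gamma P_xf)$ varies with $y_x$. Otherwise, since $P_x$ is onto, $W_x$ would be additive and hence linear, contrary to $W_x(tq)/t\to\max_aq_a$. Varying $y_x$ alone in (10) shows that $Le_x$ is a multiple of $e_x$. The only linear relation among the $e_x$ is $\sum_xe_x=0$. Hence $L=cI$ with $c\neq0$, and $g_x=\kappa I$ with $\kappa=c\gamma'/\gamma$.

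Take $f'=cf$, and note that $q'_x=\kappa q_x-W'_x(\kappa q_x)\mathbf 1$. Put $E_x(q)=W'_x(\kappa q)-cW_x(q)$. Eq. 10 says that
$$E_x(q_x+\gamma P_xf)-E_x(q_x)$$
has the same value at all states. Since $n\ge2$, this value does not depend on $y_x$. It is also unchanged when a constant is added to $q_x$. As $P_x$ is onto, $E_x$ is additive, hence linear.

Replacing $q$ by $tq$, dividing by $t$ and letting $t\to\infty$ gives $E_x(q)=\max_a(\kappa q_a)-c\max_aq_a$. Therefore
$$0=E_x(q)+E_x(-q)=(|\kappa|-c)\big(\max_aq_a-\min_aq_a\big).$$
Thus $c=|c|\gamma'/\gamma$. This forces $c>0$, $\gamma'=\gamma$, $\kappa=c$ and $E_x=0$. So $W'_x(cq)=cW_x(q)$ and $\sigma'_x(cq)=\sigma_x(q)$, that is, $J'=cJ$. Proposition 1 gives the claim about rewards. ∎

We also verify the two examples. In a maze, the rows of $P_x$ are distinct unit vectors. If $C_zf=0$ for all $z\ne x$, then $f$ is constant along every path up to its first visit to $x$, so $f\equiv f(x)$.

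For general kernels with $m\le n$, each rank condition in (3) is satisfiable, since $(n-1)(m-1)\ge n-1$. Each therefore fails only on a proper algebraic set.

### D. Proof of Theorem 3

Fix a state $x_0$. By observability, the map $s\mapsto(\gamma_\theta Ps_k-s_{k+1})_{k\le\nu}$ is injective on $\{s:s_0(x_0)=0\}$, with image $\mathcal L_{\gamma_\theta}$. Let $G(\theta,r)$ be the Gram determinant of its columns together with the vector in (5) for $J'=J_\theta$. Then $G$ is analytic, and it vanishes exactly when (5) holds. If $G(\theta,\cdot)\equiv0$, Appendix B gives the conclusion.

It remains to exclude tuples for which some $\theta$ has $G(\theta,r_i)=0$ for all $i$, although $G(\theta,\cdot)\not\equiv0$. A nonzero analytic function vanishes to finite order. So for each $i$ there is a multi-index $\beta_i$ with
$$\partial_r^{\beta_i}G(\theta,r_i)=0,\qquad\nabla_r\partial_r^{\beta_i}G(\theta,r_i)\ne0 .$$
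For fixed $(\beta_i)$, these conditions define a manifold of codimension $\ell+1$ in the variables $(\theta,r_1,\dots,r_{\ell+1})$. Its dimension is $(\ell+1)nm-1$, so its projection to the rewards is null. There are only countably many choices of $(\beta_i)$. ∎

Some restriction on the class is needed. Consider finitely many MaxEnt demonstrators at a fixed horizon, none of whose action distributions is uniform. Given any $b\in\mathbb R^{\mathcal X\times\mathcal A}$, Hermite interpolation gives polynomials $\psi_x$ with tangent plane $0$ at the uniform distribution and $b(x,\cdot)$ at every distribution used at $x$. For small $\varepsilon$, the regularizer $\Omega+\varepsilon\psi$ is regular and analytic. By Lemma 1, it generates the same behavior from the rewards $r_i+\varepsilon b$.

### E. Proof of Theorem 4

In both cases we may assume that $d$ is strongly connected and satisfies (3). Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $\gamma P_p$ on $U\otimes\mathbb C$. Call $p$ *nonresonant* if:

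1. the $\lambda_i$ are nonzero, and $\lambda^\beta:=\prod_i\lambda_i^{\beta_i}\ne1$ for all nonzero $\beta\in\mathbb Z^{n-1}$;
2. the corresponding eigenvectors $\xi_i$ satisfy, for each $i\ne j$, $(C_x\xi_i)^\top H_x^{-1}(C_x\xi_j)\neq0$ for some $x$.

We first prove the theorem assuming that almost every $p$ is nonresonant. Step 3 verifies this assumption.

**Step 1: one orbit determines analytic identities.** Write $r=\alpha(p)+\gamma Pv-v$. Every reward has this form, with $p$ its infinite-horizon policy and $-v$ its infinite-horizon value. The map $(p,v)\mapsto r$ is smooth between spaces of dimension $nm$, so it sends null sets to null sets. It is therefore enough to treat almost every $v$ for each nonresonant $p$.

Define $B(v)(x)=W_x(\alpha_x(p_x)+\gamma P_xv)$. Induction in (1) gives
$$V_{k-1}=B^k(v)-v,\qquad\pi_k=\sigma\big(\alpha(p)+\gamma PB^k(v)\big).$$
The map $B$ is an analytic contraction in the supremum norm and fixes $0$. It descends to $U$, with derivative $\gamma P_p$ at $0$.

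Poincaré's theorem states that a holomorphic germ fixing $0$ is biholomorphically conjugate to its linear part if its eigenvalues satisfy $0<|\lambda_i|<1$ and $\lambda_i\ne\lambda^\beta$ for all $\beta\in\mathbb N^{n-1}$ with $|\beta|\ge2$ (Arnold, 1988, §25). Hence there is a local biholomorphism $\varphi$ with
$$B\circ\varphi=\varphi\circ\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\partial_i\varphi(0)=\xi_i.$$
The vector $\zeta^*=\Lambda^{-k}\varphi^{-1}(B^k(v))$ is independent of large $k$. It is real-analytic in $v$ and equals $\varphi^{-1}(v)$ near $0$. So all its coordinates are nonzero for almost every $v$. Fix such a $v$.

Any holomorphic germ that vanishes at $\Lambda^k\zeta^*$ for all large $k$ is zero. Indeed, its values there are $\sum_\beta b_\beta(\lambda^\beta)^k$, where $b_\beta$ is its Taylor coefficient times $(\zeta^*)^\beta$. The numbers $\lambda^\beta$ are distinct and tend to zero. If some $b_\beta\neq0$, divide by the $k$th power of the largest modulus that occurs. Dominated convergence then shows that a nontrivial finite combination of distinct unimodular geometric sequences tends to zero. This is impossible, since its mean square is positive.

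**Step 2: comparing Taylor coefficients.** Let $\pi(\zeta)=\sigma(\alpha(p)+\gamma P\varphi(\zeta))$, and expand
$$\alpha(\pi(\zeta))=\sum_\beta w_\beta\zeta^\beta,\qquad\alpha'(\pi(\zeta))=\sum_\beta w'_\beta\zeta^\beta .$$
Agreement at infinitely many horizons means that all the policies $\pi_k$ agree. By (4), the sequence
$$\big(\alpha'(\pi(\Lambda^{j+1}\zeta))-\alpha'(\pi(\Lambda^j\zeta))\big)_{j=0}^\nu$$
lies in $\mathcal L_{\gamma'}$ at $\zeta=\Lambda^k\zeta^*$ for all large $k$. By Step 1, it lies in the complexification of $\mathcal L_{\gamma'}$ for all small $\zeta$. Taking coefficients and dividing by $\lambda^\beta-1$ gives
$$\big((\lambda^\beta)^jw'_\beta\big)_{j=0}^\nu\in\mathcal L_{\gamma'}\otimes\mathbb C\qquad(\beta\ne0).\tag{11}$$
The same holds for $w_\beta$ with $\gamma$ in place of $\gamma'$.

The coefficient of $\zeta_i$ in $\alpha'(\pi(\zeta))$ is orthogonal to $p$ and has class $\gamma DC\xi_i\ne0$. By Lemma 2, $\gamma'P_p$ has an eigenvector $f_i$ with eigenvalue $\lambda_i$ and $Cf_i=\gamma DC\xi_i$. So $\gamma'P_p$ and $\gamma P_p$ have the same spectrum, and $\gamma'=\gamma$.

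The eigenvalues are simple, so $f_i=\gamma c_i\xi_i$ and $D_xC_x\xi_i=c_iC_x\xi_i$ for some scalars $c_i$. Self-adjointness of $D_x$ and condition 2 show that all $c_i$ equal one number $c$. It is an eigenvalue of some $D_x$, so $c>0$.

Thus $h=(\alpha'-c\alpha)\circ\pi$ has no linear term. Suppose it is nonconstant, and take a nonzero coefficient $h_\beta$ of least positive degree, so that $|\beta|\ge2$. By (6), $\pi_x\cdot dh_x=0$. The lowest-degree terms of this identity show that $h_\beta$ is orthogonal to $p$. By (11) and Lemma 2, $\lambda^\beta$ is one of the $\lambda_i$. This contradicts condition 1.

Hence $h$ is constant. Since $P_x$ is onto, $\alpha'_x-c\alpha_x$ is constant near $p_x$. By analyticity it is constant on $\Delta^\circ$, and it vanishes at the uniform distribution. So $J'=cJ$, and Proposition 1 gives $r'\cong cr$.

**Step 3: nonresonance.** *Almost every kernel.* Fix $p$. The map $P\mapsto(C,P_p)$ is an affine change of coordinates on matrices with unit row sums. Moreover, $P_p$ maps affinely onto $M\in\operatorname{End}(U)$, its action on $U$.

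Fix $C$ with some $C_x\ne0$, so that $C_x^\top H_x^{-1}C_x$ is a nonzero symmetric form. Almost every $M$ is invertible with simple spectrum. Each remaining failure of condition 1 or 2 imposes a nontrivial polynomial equation on the eigenvalues or the eigenlines of $M$. It therefore confines $M$ to a proper algebraic subset. There are countably many such equations. By Fubini's theorem, for almost every $P$, almost every $p$ is nonresonant.

*Mazes, condition 1.* We show that the non-leading coefficients of the characteristic polynomial of $P_p$ on $U$ are algebraically independent polynomials in $p$. It suffices to show this on an affine subspace of complex policies.

Let state $x$ move with total probability $t_x$, split equally among its moving actions. Then $P_p=I-\operatorname{diag}(t)K$, where $I-K$ is an irreducible stochastic matrix. Put $t_{x_0}=0$, and identify $U$ with the functions vanishing at $x_0$. The action on $U$ is then $I-\operatorname{diag}(t)K_0$, where $K_0$ omits row and column $x_0$.

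Proper principal submatrices of an irreducible stochastic matrix have spectral radius below one. So all principal minors of $K_0$ are nonzero, and $\operatorname{diag}(t)K_0$ is nilpotent only for $t=0$. Its $n-1$ characteristic coefficients are thus homogeneous polynomials in $n-1$ variables with no common nonzero root. Such polynomials are algebraically independent.

Consequently, for almost every $p$, the eigenvalues $\theta_i=\lambda_i/\gamma$ are algebraically independent over the countable field $\mathbb Q(\gamma)$. This gives condition 1.

*Mazes, condition 2.* As $\theta_i\ne1$, we may lift each $\xi_i$ to an eigenfunction in $\mathbb C^{\mathcal X}$. For MaxEnt, the form in condition 2 is the covariance of $\xi_i$ and $\xi_j$ at the next state. If it vanishes for every $x$, then
$$P_p(\xi_i\xi_j)=\theta_i\theta_j\,\xi_i\xi_j.$$
Since $\theta_i\theta_j$ is not an eigenvalue, the pointwise product $\xi_i\xi_j$ is zero. It therefore suffices to show that, for almost every $p$, no eigenfunction vanishes at any state.

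The policies for which some eigenfunction vanishes at a given $x$ form an algebraic set. It is defined by linear dependence of the $x$th rows of $I,P_p,\dots,P_p^{n-1}$. Suppose this set contains every policy. Choose $p$ with simple spectrum at which $p\mapsto(\theta_i)$ has full rank. Near $p$, one analytic branch $\xi_i(x)$ must vanish identically.

Vary a single $p_z$ along a line on which $\theta_i$ has nonzero derivative. For small $t\ne0$, $\theta_i(t)$ is not an eigenvalue of $P_p$. Hence $\xi_i(t)$ is proportional to column $z$ of $(\theta_i(t)-P_p)^{-1}$. Entry $(x,z)$ of this resolvent is a nonzero rational function, by strong connectivity. It has only finitely many zeros, a contradiction. So the algebraic set is proper, and hence null. ∎
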